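# How Many Half-Spaces Must a Shrinking Projection Algorithm Keep? Time–Memory Bounds for Variational Inequalities with an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shrinking projection algorithms for common solutions of variational inequalities acquire a new half-space at every iteration. We study the subgradient extragradient version, without inertia or aggregation, when only $m$ half-spaces are kept. The problems are monotone and Lipschitz continuous in $\mathbb R^d$, have a unique solution, and satisfy an error bound with a fixed, sufficiently large constant. If $m<d$, one strongly monotone operator defeats every selection rule. For rules whose deletions leave the current projection unchanged, the best worst-case iteration count for accuracy $\varepsilon$ has exact order $\log^d(1/\varepsilon)$ when $m=d$. For every $m\ge d$, it has order at least $(\log(1/\varepsilon))^{c_0d/\log(2m)}$, where $c_0>0$ depends only on the normalized step size. Such rules therefore need exponentially many half-spaces in $d$ to guarantee a uniform linear rate, and exponentially many suffice.

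**Keywords:** variational inequality; shrinking projection method; subgradient extragradient method; constraint dropping; lower bound

## 1. Introduction

This paper concerns the storage needed by projection algorithms for variational inequalities. Let $\Omega\subset\mathbb R^d$ be nonempty, closed and convex, and let $A:\mathbb R^d\to\mathbb R^d$. The variational inequality problem [1] asks for $x^*\in\Omega$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in\Omega$. The common solution problem (CSVIP) [2] asks for $x^*\in\bigcap_i\Omega_i$ with

$$\langle A_ix^*,x-x^*\rangle\ge0\quad\text{for all }x\in\Omega_i,\ i=1,\dots,N.\tag{1}$$

Suppose that the $A_i$ are monotone and $L$-Lipschitz, and fix $0<\lambda<1/L$. The subgradient extragradient step [3], a modification of Korpelevich's step [4], is

$$\begin{cases}y^i=P_{\Omega_i}(x-\lambda A_ix),\\ T^i=\{v:\langle x-\lambda A_ix-y^i,v-y^i\rangle\le0\},\\ z^i=P_{T^i}(x-\lambda A_iy^i).\end{cases}$$

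As in [5], let $z$ be a point $z^i$ farthest from $x$. The half-space

$$H(x)=\{v:\|z-v\|\le\|x-v\|\}$$

contains all solutions of (1), and we call it the *cut* at $x$. The shrinking projection method [6] takes $x_1=u$ and

$$x_{n+1}=P_{H(x_1)\cap\dots\cap H(x_n)}u.\tag{2}$$

Hammad, ur Rehman and De la Sen [7] proposed parallel and cyclic algorithms of this type with an inertial term. Take $N=1$ and zero inertia, both of which they allow. Their cyclic algorithm then becomes (2), while their parallel algorithm, as printed, becomes

$$x_{n+1}=P_{H(x_n)}u.\tag{3}$$

Their Remark 1(i) relies on the form (3) to obtain explicit projections, but their convergence proof uses nested sets, as in (2). This raises the question of how many cuts must be kept.

Dropping cuts goes back to Topkis [8], who proved convergence and an arithmetic rate when inactive constraints are deleted, and to Eaves and Zangwill [9]. Pang [10] proved an $O(n^{-1/2})$ distance bound under an error bound for Haugazeau's method, which aggregates old cuts. He also gave lower bounds that use many constraints in high dimension. Zhou, Gupta and Udell [11] obtained linear convergence with $d+1$ cuts for a polyhedral problem, at a rate depending on the polytope. Wolfe's related method can take exponentially many steps on a polytope [12].

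Trade-offs between bits of memory and oracle calls are known for general feasibility problems [13,14]. They do not decide our question, because the problems considered here can be solved at a linear rate with no stored cuts (Section 5).

Our goal is to bound the number of iterations in terms of the number $m$ of stored cuts. We assume a unique solution and an error bound, and we use neither inertia nor aggregation. Theorem 1 shows that no rule works when $m<d$. Theorems 2 and 3 concern the classical *safe* rules, whose deletions do not change the current projection. For these rules we determine the optimal order when $m=d$, prove a lower bound for every larger $m$, and show that the memory needed for a uniform linear rate is $e^{\Theta(d)}$.

The constructions borrow three ideas: nested levels, as in the Klee–Minty cube [15]; cyclic requests that defeat a cache [16]; and the smoothing of a maximum to obtain a hard smooth function [17].

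Section 2 collects definitions and lemmas, and Section 3 proves the theorems. Section 4 gives two examples, and Section 5 discusses the scope of the results.

## 2. Definitions and Necessary Lemmas

Dividing the operators by $L$ and multiplying $\lambda$ by $L$ changes no cut. From now on, **$L=1$ and $0<\lambda<1$ is fixed**.

**Definition 1.** The class $\mathcal E(d,\kappa)$ consists of the problems (1) in $\mathbb R^d$, with monotone 1-Lipschitz operators, that have a solution $x^*$ satisfying

$$\|x-x^*\|\le\kappa\max_i\|x-y^i\|\quad\text{for all }x.$$

This solution is necessarily unique. We identify an operator $A$ with the problem in which $N=1$ and $\Omega_1=\mathbb R^d$.

For a finite family $W$ of half-spaces with nonempty intersection, $\Pi(W)$ denotes the projection of $u$ onto that intersection. A half-space is *tight* at the points of its boundary.

**Definition 2.** A *run with memory $m$* has $M_1=\emptyset$ and

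$$x_n=\Pi(M_n),\qquad M_{n+1}\subset M_n\cup\{H(x_n)\},\qquad |M_{n+1}|\le m.$$

It is *safe* if $\Pi(M_{n+1})=\Pi(M_n\cup\{H(x_n)\})$ for all $n$. We write $n_\varepsilon$ for the first $n$ with $\|x_n-x^*\|\le\varepsilon\|u-x^*\|$.

The following facts are standard consequences of the optimality conditions and Carathéodory's theorem; see [18].

**Lemma 1.** *Let $a_C$ be an outer normal of $C\in W$.*

(i) *$x=\Pi(W)$ if and only if $x\in\bigcap W$ and $u-x=\sum_C\mu_Ca_C$, with multipliers $\mu_C\ge0$ that vanish unless $C$ is tight at $x$.*

(ii) *If $x=\Pi(W)$ and $v\in\bigcap W$, then $\|v-x\|^2+\|x-u\|^2\le\|v-u\|^2$.*

(iii) *Call a minimal subfamily with the same projection a basis. The members of a basis are tight and have linearly independent normals.*

(iv) *If $\mu_C>0$ for every choice of multipliers, then $C$ belongs to every subfamily with the same projection.*

**Lemma 2.** *Consider a problem in $\mathcal E(d,\kappa)$ with $x^*=0$, and put $c=(1-\lambda)^2/(4\kappa)$. For $x\ne0$, we have $H(x)=\{v:\langle a,v\rangle\le\beta\}$, where*

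$$\|a\|=1,\qquad \beta\ge c\|x\|,\qquad \langle a,x\rangle\ge\beta+c\|x\|.\tag{4}$$

**Proof.** The basic inequality of [3] states that

$$\|z^i\|^2\le\|x\|^2-(1-\lambda^2)\|x-y^i\|^2.\tag{5}$$

Since $y^i=P_{T^i}(x-\lambda A_ix)$, we also have $\|z^i-y^i\|\le\lambda\|x-y^i\|$. Hence

$$(1-\lambda)\|x-y^i\|\le\|x-z^i\|\le(1+\lambda)\|x-y^i\|,$$

and so $\|x-z\|\ge(1-\lambda)\|x\|/\kappa$. Finally,

$$\langle a,x\rangle-\beta=\frac{\|x-z\|}2,\qquad \beta=\frac{\|x\|^2-\|z\|^2}{2\|x-z\|}\ge\frac{1-\lambda}4\|x-z\|.\qquad\square$$

**Lemma 3.** *Put $t=\lambda/4$ and $q=1-t(1-t)/2$. Let $E$ be an $\eta$-Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^d$, with $E(0)=0$ and $\eta\le1/4$. There is a $2\eta$-Lipschitz map $G$ on $\mathbb R^d$, with $G(0)=0$, such that $A=(I+G)/4$ has the cuts*

$$H(x)=\{v:\langle g,x-v\rangle\ge(1-q)\|g\|^2\},\qquad g=x+E(x),$$

*at all points of the domain of $E$.*

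**Proof.** By Kirszbraun's theorem [19], $E$ extends to $\mathbb R^d$ with the same Lipschitz constant. The $2\eta$-Lipschitz maps vanishing at 0 form a complete space under the metric $\sup_{x\ne0}\|Gx-G'x\|/\|x\|$.

For such a map, $Y_G=(1-t)I-tG$ is a bijection with an $8/5$-Lipschitz inverse, and $(1-t)E+tG$ is $5\eta/4$-Lipschitz. Thus

$$G\mapsto((1-t)E+tG)\circ Y_G^{-1}$$

maps the space into itself. Its Lipschitz constant is at most $\frac85t+\frac54\eta(\frac85)^2t\le\frac35$, so it has a fixed point $G$. For this $G$ we have $y=Y_Gx$ and $x-z=t(y+Gy)=t(1-t)(x+Ex)$. $\square$

**Lemma 4.** *Let $0<\zeta\le1$, $K\ge2$ and $\ell=1+\lceil4(4/\zeta)^4\log K\rceil$. There are unit vectors $b_i,\chi_i\in\mathbb R^\ell$, $1\le i\le K$, such that $\chi_i\perp b_i$ and*

$$\langle b_l,\chi_i\rangle<0,\qquad\langle b_l,b_i+\zeta\chi_i\rangle\le0\qquad(l\ne i).$$

**Proof.** Put $\tau=\zeta/4$ and draw $K$ independent normalized sign vectors $w_i\in\mathbb R^{\ell-1}$. By Hoeffding's inequality, a given pair has inner product above $\tau^2$ with probability at most $e^{-(\ell-1)\tau^4/2}\le K^{-2}$. Choose an outcome with no such pair, and set

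$$b_i=(\sqrt{1-\tau^2}\,w_i,\ \tau),\qquad\chi_i=(\tau w_i,\ -\sqrt{1-\tau^2}).$$

For $l\neq i$, we get $\langle b_l,b_i\rangle\le2\tau^2$ and $\langle b_l,\chi_i\rangle\le-\tau/2$. $\square$

We now fix constants that depend only on $\lambda$. Put $\gamma=\sqrt{\lambda/128}$ and $\sigma=\sqrt{1-\gamma^2}$. Choose $0<\alpha\le1/4$ so small that the number $r>1$ defined by

$$r^{-2}=1-\lambda\alpha(1-\lambda\alpha)/2$$

satisfies $\sigma r^3\le1$.

**Definition 3.** Let $(a_\nu)$ be a finite family of unit vectors with pairwise inner products at least $1-2\gamma^2$. For each $\nu$, let $Z_\nu$ be either the even or the odd integers. The *score* of $\nu$ at $x$ is $\langle a_\nu,x\rangle$. We say that $\nu$ *leads at $x$ with index $h\in Z_\nu$* if its score $s$ satisfies

$$r^{h-1/2}\le s\le r^{h+1/2},\qquad\|x\|\le5s/\gamma,$$

and every other score is at most $r^{-1/2}s$.

**Lemma 5.** *There are $\kappa_0,\theta_0>0$, depending only on $\lambda$, with the following property. Suppose that $\|a_{\nu,h}-a_\nu\|\le\theta\le\theta_0$ for all $\nu$ and all $h\in Z_\nu$. Then some convex function $f$ has $\nabla f\in\mathcal E(d,\kappa_0)$, with solution 0, and*

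$$H(x)=\{v:\langle a_{\nu,h-2},v\rangle\le r^{-2}s\,(1+O(\sqrt\theta))\}$$

*whenever $\nu$ leads at $x$ with index $h$ and score $s$. The implied constant depends only on $\lambda$.*

**Proof.** Put $\alpha'=\alpha/(1-\alpha)$, $\omega=(1-\lambda\alpha)(1-\alpha)$ and $\mu_0=\alpha'\gamma^2/200$. With $I_h=[\omega r^{h-1},\omega r^{h+1}]$, define the increasing convex functions

$$\psi_h(t)=\max_{w\in I_h}(wt-w^2/2)=\tfrac12t^2-\tfrac12\operatorname{dist}(t,I_h)^2.$$

Set

$$F(v)=\max\Big\{\frac{\mu_0}2\|v\|^2,\ \alpha'\sup_{\nu,\ h\in Z_\nu}\psi_h(\langle a_{\nu,h-2},v\rangle)\Big\},$$

and let $f(x)=\min_v\{F(v)+\frac12\|x-v\|^2\}$ be its Moreau envelope. Then $\nabla f=I-\operatorname{prox}_F$ is monotone and 1-Lipschitz [18]. Since $f(0)=0$,

$$\langle\nabla f(x),x\rangle\ge f(x)\ge\frac{\mu_0\|x\|^2}{2(1+\mu_0)}.$$

This gives the error bound with $\kappa_0=2(1+\mu_0)/(\lambda\mu_0)$.

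Let $F_0,f_0$ be the functions obtained when every $a_{\nu,h}$ is replaced by $a_\nu$. Because $\sup_{h\in Z_\nu}\psi_h(t)=t_+^2/2$ and the $\psi_h$ are increasing, $|F(v)-F_0(v)|\le2\alpha'\theta\|v\|^2$ for $\theta\le1$. Both proximal points of $v$ have norm at most $\|v\|$, so strong convexity gives

$$\|\operatorname{prox}_Fv-\operatorname{prox}_{F_0}v\|^2\le4\alpha'\theta\|v\|^2.\tag{6}$$

Let $\nu$ lead at $x$. Its score exceeds all others by at least $(1-r^{-2})s/4\ge3\lambda\alpha s/32$. Consider $x-\delta a_\nu$ with $0\le\delta\le2\alpha s$. At this point the lead has decreased by at most $2\gamma^2\delta\le\lambda\alpha s/32$, the score of $\nu$ is at least $s/2$, and the norm is at most $6s/\gamma$. Hence $F_0=\frac{\alpha'}2\langle a_\nu,\cdot\rangle^2$ near every such point.

It follows that $\nabla f_0(x)=\alpha sa_\nu$. For $y_0=x-\lambda\alpha sa_\nu$, it follows likewise that

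$$\nabla f_0(y_0)=\alpha(1-\lambda\alpha)sa_\nu,\qquad\langle a_\nu,\operatorname{prox}_{F_0}y_0\rangle=\omega s.$$

The number $\omega s$ lies in $I_h$, at a distance comparable to $s$ from both endpoints. At $\operatorname{prox}_{F_0}y_0$, the term $(\nu,h)$ of $F_0$ therefore exceeds every other term by a fixed multiple of $s^2$.

Put $y=x-\lambda\nabla f(x)$. By (6), $\operatorname{prox}_Fy$ is within $O(\sqrt\theta\,s)$ of $\operatorname{prox}_{F_0}y_0$. For small $\theta_0$, the term $(\nu,h)$ of $F$ is still the only maximal term near $\operatorname{prox}_Fy$. Thus

$$\nabla f(y)=\alpha(1-\lambda\alpha)s\,(1+O(\sqrt\theta))\,a_{\nu,h-2}.$$

The bisector of $x$ and $x-\lambda\nabla f(y)$ has the stated form. $\square$

## 3. Main Theorems

We begin with the memory needed for convergence at any rate.

**Theorem 1. (Fewer than $d$ cuts)** *Let $d\ge2$ and $0<\eta\le1/4$. There are $u\in\mathbb R^d$ and $A=(I+G)/4$, where $G$ is $2\eta$-Lipschitz and $G(0)=0$, such that every run with memory $d-1$, safe or not, stays in a finite set that excludes the solution 0. This remains true if discarded cuts may be recalled.*

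**Proof.** Take $q$ from Lemma 3 and a large integer $R$. Limits refer to $R\to\infty$, and $v^{(j)}$ is the $j$th coordinate of $v$. Put

$$B=q^{-R},\qquad\delta_j=B^j,\qquad S_j=B^{3^{d-j}(d+1)},\qquad u=S_1e_1.$$

**Step 1.** *Construct $d$ lines.* Define

$$p_1(t)=te_1,\qquad p_{j+1}(t)=p_j(\delta_j+\theta_jt)+te_{j+1}.$$

Their directions are $\xi_1=e_1$ and $\xi_{j+1}=e_{j+1}+\theta_j\xi_j$. We choose the $\theta_j$ so that $p_j(S_j)$ is the point of the $j$th line nearest to $u$. Given this for $j$, the condition for $j+1$ is

$$\theta_j(S_j-\delta_j)\|\xi_j\|^2=S_{j+1}(1+\theta_j^2\|\xi_j\|^2).$$

Since $\|\xi_j\|\ge1$, the intermediate value theorem gives a root in $(0,2S_{j+1}/(S_j-\delta_j)]$. In particular, $\theta_jS_{j+1}\to0$.

Let $X$ consist of the points $p_j(t)$ with $1\le j\le d$ and $t\in\{S_j,qS_j,\dots,\delta_j/q\}$. The $l$th coordinate of $p_j(t)$ is $\delta_l+o(1)$ for $l<j$, is $t$ for $l=j$, and is zero for $l>j$.

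**Step 2.** *Prescribe the cuts.* At $x=p_j(t)\in X$, put $g=te_j$, with one exception: if $j<d$ and $t=\delta_j/q$, put $g=t(e_j-\theta_je_{j+1})/(1+\theta_j^2)$.

Both $x$ and $g$ equal $te_j+o(t)$. Distinct points $te_j$ and $t'e_{j'}$ of this form are at distance at least $(1-q)(t+t')/2$. Hence the map $E(x)=g-x$, $E(0)=0$, is $\eta$-Lipschitz on $X\cup\{0\}$ for large $R$. Lemma 3 provides $A$. The cut at $p_j(t)$ is the *flat* cut $\{v^{(j)}\le qt\}$, except at the exceptional points, where it is

$$D_j=\{v:v^{(j)}-\theta_jv^{(j+1)}\le\delta_j\}.$$

**Step 3.** *Show that $\Pi(W)\in X$ for every family $W$ of at most $d-1$ of these cuts.* Let $j$ be the least index with $D_j\notin W$, or $j=d$ if $W=\{D_1,\dots,D_{d-1}\}$. Let $t$ be the least bound on $v^{(j)}$ among the flat cuts in $W$, or $t=S_j$ if there is none. Then $x=p_j(t)\in X$.

By Step 1, $x$ satisfies every cut in $W$, and $D_1,\dots,D_{j-1}$ are tight. Write

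$$u-x=\sum_{l<j}\mu_l(e_l-\theta_le_{l+1})+\mu_je_j.$$

The inner product with $\xi_j$ gives $\mu_j=(S_j-t)\|\xi_j\|^2\ge0$, which vanishes when no flat cut bounds $v^{(j)}$. Coordinates $l=j,\dots,2$ successively give $\theta_{l-1}\mu_{l-1}=\mu_l+x^{(l)}>0$. By Lemma 1(i), $x=\Pi(W)$. Since $u\in X$, every iterate lies in $X$. $\square$

**Theorem 2. (Upper bounds)** *The following bounds hold uniformly over $\mathcal E(d,\kappa)$, all $u\neq x^*$ and $0<\varepsilon\le1/2$, with constants depending only on $d,\kappa,\lambda$.*

(a) *Keeping only a basis at each iteration gives a safe run with memory $d$ and $n_\varepsilon=O(\log^d(1/\varepsilon))$.*

(b) *With $c$ as in Lemma 2, there is a safe rule with memory at most $d+(1+8/c)^d$ and $n_\varepsilon=O(\log(1/\varepsilon))$.*

**Proof.** Normalize $x^*=0$ and $\|u\|=1$. Label $H(x_k)$ by $k$, and let $a_k,\beta_k$ be its data in (4). We consider only times $n<n_\varepsilon$. For a safe run, Lemmas 1 and 2 give

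$$\varepsilon<\|x_n\|\le1,\qquad\|x_{n+1}-u\|^2-\|x_n-u\|^2\ge c^2\|x_n\|^2.\tag{7}$$

Put $\Lambda=\log(e/\varepsilon)$. For (a), we prove the following by induction on $j$: if a set $F$ of $d-j$ cuts is stored throughout a time interval $I$, then $|I|=O(\Lambda^j)$. The case $j=d$ is (a). For $j=0$, the cuts in $F$ determine the iterate, so (7) gives $|I|\le1$.

Now let $j\geq1$, and let the positive integer $T=O(\Lambda^{j-1})$ be the bound for $j-1$. Then

$$n,\ n-T\in I\ \text{ and }\ k\in M_n\setminus F\quad\Longrightarrow\quad k\ge n-T.\tag{8}$$

**Step 1.** *Divide $I$ into $O(\Lambda)$ pieces.* Let $V$ be the affine subspace on which all cuts in $F$ are tight. Put $u'=P_Vu$, $p=P_V0$, $\rho=\|p-u'\|$ and $\rho_n=\|x_n-u'\|$. On $I$, the numbers $\rho_n$ strictly increase, and

$$\delta_n:=\max\{\varepsilon,\|p\|,|\rho_n-\rho|\}\le\|x_n\|\le1.$$

Fix $\omega\in(0,1)$, to be chosen below. Divide the range of $\rho_n-\rho$ dyadically, and then divide each part equally. This splits $I$ into $O(\Lambda/\omega)$ intervals $I'$ such that, on each one and for some $\delta$, we have $\delta\le\delta_n\le2\delta$ and $\rho_n$ varies by at most $\omega\delta$.

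It suffices to bound $|I'|$ by a constant whenever $|I'|>2T$. Assume this inequality.

**Step 2.** *Find an iterate of norm $O(\delta)$.* For $n\in I$ and $v\in V$, Lemma 1(i) gives

$$\langle u'-x_n,v-x_n\rangle=\sum_{k\in M_n\setminus F}\mu_k\langle a_k,v-x_n\rangle.\tag{9}$$

Taking $v=u'$ shows that $\rho_n\le\sum\mu_k$. At the last time $n$ of $I'$, where $\rho_n>0$, taking $v=p$ gives

$$\sum\mu_k\langle a_k,x_n-p\rangle\le\rho_n(\rho-\rho_n)\le2\delta\sum\mu_k.$$

Some $k\in M_n\setminus F$ therefore has $c\|x_k\|\le\beta_k=\langle a_k,x_n\rangle\le4\delta$. Rename this time $n$. By (8),

$$n,\ n-T\in I',\qquad\|x_n\|\le4\delta/c.$$

**Step 3.** *Bound the multipliers at this time.* Each $k\in M_n\setminus F$ lies in $I'$ and satisfies $c\|x_k\|\le\beta_k\le\|x_n\|$. Thus $\|x_k-x_n\|\le b\delta$, where $b=8/c^2$.

Take $v=x_k$ in (9). The left side is

$$\tfrac12(\rho_n^2-\rho_k^2+\|x_k-x_n\|^2)\le\omega\delta\rho_n+b^2\delta^2.$$

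On the right, cuts older than $k$ contribute zero because they are tight at both points. Cut $k$ contributes at least $c\delta\mu_k$. Hence

$$c\mu_k\le\omega\rho_n+b^2\delta+b\sum_{l>k}\mu_l.$$

There are at most $d$ multipliers, so back substitution gives $\rho_n\le\sum\mu_k\le C(\omega\rho_n+b^2\delta)$, with $C=C(c,d)\ge1$.

Choose $\omega=1/(2C)$. Then $\rho_n=O(\delta)$, so $\rho_k^2$ varies by $O(\delta^2)$ on $I'$. By (7), each step increases it by at least $c^2\delta^2$. Thus $|I'|=O(1)$, which proves (a).

**Step 4.** *Prove (b).* A maximal $c/4$-separated set yields a partition of the unit sphere into at most $(1+8/c)^d$ cells of diameter at most $c/2$. Keep a basis and, for each cell, the latest cut whose normal lies in that cell. This rule is safe.

If $k<n$ are consecutive uses of a cell, then $x_n\in H(x_k)$, and

$$\beta_n+c\|x_n\|\le\langle a_n,x_n\rangle\le\beta_k+\tfrac c2\|x_n\|.$$

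Since $\beta_n\le\|x_n\|$, we obtain $(1+c/2)\beta_n\le\beta_k$. All these offsets lie in $[c\varepsilon,1]$, so each cell is used $O(\Lambda)$ times. $\square$

**Theorem 3. (Time–memory lower bound)** *There is $c_0>0$, depending only on $\lambda$, with the following property. Let $m\ge d$ and let $\varepsilon$ be sufficiently small in terms of $d,m,\lambda$. There are a point $u$ and a convex function $f$, with $\nabla f\in\mathcal E(d,\kappa_0)$, for which every safe run with memory $m$ satisfies*

$$n_\varepsilon\ge c'\log^J(1/\varepsilon),\qquad c'=c'(d,m,\lambda)>0.$$

*One can take*

(a) *$J=d$ if $m=d$;*

(b) *$J=\lceil c_0d/\log(2m)\rceil$ for every $m\ge d$.*

**Proof.** Some cuts will be slightly tilted. A tilt sends the next iterate far away in a new direction, and the return takes many steps unless a cut for that direction is stored. We nest these excursions to depth $J$.

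**Step 1.** *Define the problem.* Put $\zeta=(\log r)/100$.

In case (a), take $\ell=1$, $K=2$, $b_1=1$, $b_2=-1$ and $\chi_i=0$. In case (b), take $K=2m$ and the vectors of Lemma 4, so that $\ell\le c_0^{-1}\log(2m)$ for a suitable $c_0$. It suffices to prove the bound with $J=\lceil d/\ell\rceil$. In both cases, $\xi_i=b_i+\zeta\chi_i$ satisfies

$$\xi_i-b_i\perp b_i,\qquad\|\xi_i-b_i\|\le\zeta,\qquad\langle b_l,\xi_i\rangle\le0\quad(l\ne i).\tag{10}$$

Split $v\in\mathbb R^d$ into a scalar $v^{(1)}$, blocks $v^{(2)},\dots,v^{(J)}\in\mathbb R^\ell$, and unused coordinates, which will vanish at every iterate. Let $b_i^{(j)}$ denote $b_i$ placed in block $j$.

There is one *node* of level 1, the root, with vector $e_1$. For $2\le j\le J$ and $1\le i\le K$, the node $(j,i)$ has level $j$ and vector $\sigma e_1+\gamma b_i^{(j)}$. For a node $\nu$ of level $j$, put $Z_\nu=j+2\mathbb Z$. These data satisfy the requirements of Definition 3.

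Let $R$ be a large multiple of $K$, and put

$$B=r^{2R},\qquad g_j=j+2R\cdot3^{J-j}(2J+2),\qquad S_j=r^{g_j},\qquad u=S_1e_1.$$

Set $\theta_1=S_2/(\gamma S_1)$ if $J\ge2$, and $\theta_j=\gamma S_{j+1}/S_j$ for $2\le j<J$. Asymptotic notation refers to $R\to\infty$, with constants depending only on $d,m,\lambda$. We have

$$S_j\ge B^{2J+2},\qquad\theta_j=O(S_{j+1}^{-2}).\tag{11}$$

At level $j<J$, call the $R$ indices $h\in j+2\mathbb Z$ with $4jR\le h<4jR+2R$ *tilted*. They satisfy $B^{2j}\le r^h<B^{2j+1}$. In decreasing order, give them the labels $i(h)=1,\dots,K,1,\dots,K,\dots$. For a node $\nu$ of level $j$, define

$$a_{\nu,h}=a_\nu-\theta_jb_{i(h)}^{(j+1)}$$

if $h$ is tilted at level $j$, and $a_{\nu,h}=a_\nu$ otherwise. Lemma 5 provides $f$.

**Step 2.** *Describe the families that will occur.* A *regular cut* of a level-$j$ node $\nu$, with index $h\in Z_\nu$, is a half-space $\{\langle a_{\nu,h},v\rangle\le\beta\}$ such that

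$$0\le h\le g_j-2,\qquad|\log(\beta/r^h)|\le2\zeta+(g_j-h)/R^2.\tag{12}$$

The last bound is at most $3\zeta$ for large $R$. If $h$ is tilted, we call the cut tilted and say that it *points to* $(j+1,i(h))$.

A family $W$ of regular cuts is *admissible* if:

- it contains a root cut, and the least index $h_1$ of a root cut is at least $2R$;
- all its indices are at least $h_1-1$;
- distinct cuts of the same node have distinct indices.

The *chain* of $W$ begins at the root $\nu_1$. Let $C_j$ be the cut of $\nu_j$ in $W$ with least index $h_j$. If $C_j$ is tilted, let $\nu_{j+1}$ be the node to which it points. The chain ends at a node $\nu_p$ for which $C_p$ is untilted or does not exist. In the latter case, put $h_p=g_p$.

Fix an admissible $W$. Let $x=\Pi(W)$, and let $s_j$ be the score of $\nu_j$ at $x$. Steps 3–5 prove these assertions:

(A) Every chain cut has a positive multiplier, for every choice of multipliers.

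(B) If $C_j$ exists, then $s_j$ equals its offset up to $o(1)$. Otherwise $|\log(s_j/S_j)|\le3\zeta/2$.

(C) Of $\nu_{p-1}$ and $\nu_p$, the node with the larger index leads at $x$ with that index. If $p=1$, the root leads with index $h_1$.

**Step 3.** *Bound the blocks of $x$.* Choose any multipliers, and let $\Sigma_j$ be their sum over level $j$. The optimality conditions read

$$S_1-x^{(1)}=\Sigma_1+\sigma\sum_{j\ge2}\Sigma_j,\qquad x^{(j)}=w_j-\gamma\sum_{C\text{ of level }j}\mu_Cb_C\quad(j\ge2).\tag{13}$$

Here $b_C=b_i$ for a cut of $(j,i)$. The vector $w_j$ is $\theta_{j-1}\sum\mu_Cb_{i(h)}$, summed over the tilted cuts of level $j-1$, where $h$ is the index of $C$. Since 0 is feasible, $x^{(1)}\ge0$ and $\Sigma_1\le S_1$.

Suppose first that $\|x^{(j)}\|\le BS_j$ for all $j\geq2$. By (11), the tilt term of each cut is $o(1)$ at $x$. Consequently, among the cuts of a node, only the one of least index can be tight.

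Freeze all blocks except block $j$. A cut $C$ of level $j\ge2$, with offset $\beta$, becomes $\langle b_C,\cdot\rangle\le t_C$, where

$$\gamma t_C=\beta-\sigma x^{(1)}+o(1)\ge r^{h_1}(e^{-3\zeta}r^{-1}-e^{3\zeta}r^{-3})-o(1)>0.$$

These level-$j$ inequalities define a polyhedron $Q_j\ni0$. By (13), $x^{(j)}=P_{Q_j}w_j$. Hence both $\|x^{(j)}\|$ and $\|w_j-x^{(j)}\|$ are at most $\|w_j\|$.

The vectors $b_C$ of the tight cuts have positive inner product with $x^{(j)}$, so their convex hull avoids 0. As $\{b_1,\dots,b_K\}$ has finitely many subsets, the distance of this hull from 0 is bounded below. Therefore

$$\|x^{(j)}\|+\Sigma_j=O(\|w_j\|),\qquad\|w_j\|\le\theta_{j-1}\Sigma_{j-1}.\tag{14}$$

By induction, $\|x^{(j)}\|+\Sigma_j=O(S_j)$.

The same argument applies with $u$ replaced by $tu$, for $0\le t\le1$. The projection is continuous in $t$ and vanishes at $t=0$. For large $R$, the assumed bounds $BS_j$ imply the stronger bounds $BS_j/2$. By continuity, the assumed bounds hold for every $t$, including $t=1$.

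**Step 4.** *Follow the chain.* By (12) and (13), $\mu_{C_1}=\Sigma_1=S_1-x^{(1)}-o(S_1)>0$. If $p=1$, (14) shows that all blocks $x^{(j)}$, $j\geq2$, vanish. Otherwise $x^{(1)}=O(B^3)$ and $\mu_{C_1}=(1+o(1))S_1$.

We show inductively, for $2\le j\le p$ and $\nu_j=(j,i)$, that

$$w_j=\varphi b_i+o(1),\qquad\varphi=(1+o(1))S_j/\gamma.\tag{15}$$

This holds for $j=2$ by the choice of $\theta_1$. Assume it for $j$, and let $Q_j'$ be $Q_j$ without the cuts of $\nu_j$. By (10), $\varphi\xi_i\in Q_j'$, so

$$\|P_{Q_j'}w_j-\varphi b_i\|\le\zeta\varphi+o(1).\tag{16}$$

If $C_j$ does not exist, this projection is $x^{(j)}$, and (B) follows. Put $t=\varphi$ in this case.

If $C_j$ exists, the projection in (16) violates it, because $e^{3\zeta}r^{-2}<1-\zeta$. Thus $\mu_{C_j}>0$, which gives (A) and (B). Put $t=t_{C_j}<\varphi$ and $v=P_{Q_j}(\varphi b_i)$. Since $\langle b_i,v\rangle\le t$ and $t\xi_i\in Q_j$,

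$$\|v-tb_i\|^2+(\varphi-t)^2\le\|v-\varphi b_i\|^2\le\zeta^2t^2+(\varphi-t)^2.$$

In both cases, $\|x^{(j)}-tb_i\|\le\zeta t+o(1)$ and $\gamma t\le(1+2\zeta)s_j$. With (10), this gives

$$\|x^{(j)}\|\le2s_j/\gamma,\qquad\gamma\langle b_l,x^{(j)}\rangle\le3\zeta s_j\quad(l\ne i).\tag{17}$$

The multipliers of the other nodes of level $j$ sum to $O(s_j)$. If $C_j$ does not exist, this follows from $\Sigma_j=O(S_j)$. If it exists, then in case (a) the opposite node has no tight cut. In case (b), take the inner product of the block equation in (13) with $\chi_i$, and use (15), (17) and $\langle b_l,\chi_i\rangle<0$.

If $j<p$, then $s_j=O(B^{2J})$, so (13) gives $\gamma\mu_{C_j}=\varphi+O(B^{2J})$. The other cuts contribute $O(\theta_jB^{2J})=o(1)$ to $w_{j+1}$. This proves (15) for $j+1$.

If $j=p<J$, then $\|w_{p+1}\|=O(\theta_ps_p)$. By (14), all later blocks have norm $o(s_p)$.

**Step 5.** *Identify the leader and the next family.* By (B), $|\log(s_j/r^{h_j})|\le4\zeta$. Let $s$ be the largest chain score.

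The tilted ranges show that $s_j=o(s)$ for $j\le p-2$. The indices $h_{p-1}$ and $h_p$ have opposite parities, so the smaller of the last two scores is at most $e^{8\zeta}r^{-1}s\le r^{-1/2}s$. By Step 4, every node outside the chain has score at most

$$\sigma x^{(1)}+3\zeta s+o(s)\le(r^{-3}+4\zeta)s\le r^{-1/2}s.$$

Step 4 also gives $\|x\|\le4s/\gamma+o(s)$. This proves (C).

By (A) and Lemma 1(iv), a safe run keeps every chain cut. By Lemma 5, it then adds a cut of the leader, with index smaller by 2. This cut satisfies (12). Indeed, if the leader had a cut, (B) shows that the logarithmic error increases by only $O(B^{-1}+\max_j\sqrt{\theta_j})=o(R^{-2})$. If it had none, the error is at most $3\zeta/2+o(1)$.

A leader other than the root has index greater than $h_1$, so the new index is at least $h_1-1$. The next family is therefore admissible as long as the root index remains at least $2R$. Its chain is unchanged above the leader.

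At $u$, the root leads with index $g_1$. Hence this description applies to all the families $M_n\cup\{H(x_n)\}$ until the root generates an index below $4R$. Throughout this period, $\|x_n\|\ge x_n^{(1)}\ge1$.

**Step 6.** *Count the iterations.* Call this period the *walk* of the root. We may assume that it is finite.

When a tilted cut is generated, it joins the chain. The period during which it remains there is a *walk* of the node to which it points. A walk is *full* if no cut of its node is stored at its start. The root's walk is full.

Consider a full walk at level $j$. Its node starts with index $g_j$, and this index changes only when the node leads, dropping by 2 each time. For $j\geq2$, (C) shows that the walk cannot end before this index is below $h_{j-1}<4jR-2R$. Consequently, a full walk at level $J$ takes at least $R$ iterations. A full walk at level $j<J$ generates all $R$ tilted indices of that level and so contains $R$ walks at level $j+1$. Cuts of a node are generated only while that node is on the chain.

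In case (b), group these $R$ walks into blocks of $K=2m$. Each block visits each node of level $j+1$ once. At its start, at most $m$ of those nodes have a stored cut. At least half of the walks are therefore full.

In case (a), every walk is full, by induction on its starting time. Suppose that all earlier walks are full. Since $R$ is even, the walks at each level alternate between the two nodes. The first walk at a level is full. For a later one, the preceding walk at that level contained a full walk at level $d$, or was one. During that level-$d$ walk the chain had $d$ cuts, which filled the memory. All cuts of the node now being visited were thus discarded, and none has been generated since.

In both cases, the root's walk takes at least $(R/2)^{J-1}R$ iterations. Choose the largest multiple $R$ of $K$ such that $\varepsilon S_1<1$. Since $\log S_1$ has order $R$, the number $R$ has order $\log(1/\varepsilon)$. None of the counted iterates satisfies $\|x_n\|\le\varepsilon\|u\|$. $\square$

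**Remark 1.**

(i) The lower bounds use a single unconstrained operator. Repeating it gives the same runs for every $N$, under parallel or cyclic control.

(ii) Theorem 2 also controls all later iterates. In a safe run, Lemma 1(ii) gives $\|x_n-x^*\|^2\le2\|u-x^*\|\,\|x_k-x^*\|$ for $n\ge k$.

(iii) The instance in Theorem 3 depends on $\varepsilon$ but not on the rule. The bound therefore holds even for randomized rules and for rules that know the operator.

## 4. Examples

The following examples are exact and need no numerical computation.

**Example 1.** Take the planar operator from Theorem 1 and apply (3). By Step 3 of that proof, the iterates are

$$S_1e_1,\quad qS_1e_1,\quad\dots,\quad(\delta_1/q)e_1,\quad p_2(S_2),\quad S_1e_1,\quad\dots$$

The orbit has period $8R+1$. For $\lambda<1/2$, zero inertia and $x_0=x_1=u$, all hypotheses of [7, Theorem 1] hold. That theorem thus fails with its sets as printed. If the sets are read as nested, Theorem 1 shows that in $\mathbb R^d$ they cannot in general be replaced by any selection of fewer than $d$ cuts.

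**Example 2.** Suppose that (1) has a solution and that $A_1$ is $\tau$-strongly monotone. This holds almost surely for the random affine problems of [7, Example 1]. Put $e=x-y^1$. The projection inequality and (1) give

$$\langle e-\lambda(A_1x-A_1x^*),\ x-x^*-e\rangle\ge0.$$

Hence $\lambda\tau\|x-x^*\|\le(1+\lambda)\|e\|$, and the problem belongs to $\mathcal E(d,2/(\lambda\tau))$. Theorem 2 therefore applies to it. In particular, the operator of Theorem 1 belongs to $\mathcal E(d,16/\lambda)\subset\mathcal E(d,\kappa_0)$.

## 5. Discussion

Fix $\kappa\ge\kappa_0$. Table 1 summarizes the best worst-case value of $n_\varepsilon$ over $\mathcal E(d,\kappa)$, as $\varepsilon\to0$ with the other parameters fixed.

**Table 1.** Iteration counts, with $\Lambda=\log(1/\varepsilon)$.

| Stored cuts | Rules | Lower bound | Upper bound |
|---|---|---|---|
| $m<d$ | all | $\infty$ | none |
| $m=d$ | safe | $\Omega(\Lambda^d)$ | $O(\Lambda^d)$ |
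| $m\ge d$ | safe | $\Omega(\Lambda^{\lceil c_0d/\log(2m)\rceil})$ | $O(\Lambda^d)$ |
| $m\ge d+(1+8/c)^d$ | safe | $\Omega(\Lambda)$ | $O(\Lambda)$ |

(i) For a positive integer $k$, a safe rule with a uniform bound $O(\Lambda^k)$ needs $m\ge\frac12e^{c_0d/k}$. For $k=1$, Theorem 2(b) matches this up to the constant in the exponent.

(ii) If $m$ is polynomial in $d$, the exponent of $\Lambda$ is still $\Omega(d/\log d)$. The exact exponent for intermediate $m$ is not determined here. Theorem 3 also does not cover unsafe rules.

(iii) The obstruction comes from projecting the fixed point $u$. On the same class, (5) shows that the plain iteration $x_{n+1}=z(x_n)$ converges linearly.

(iv) Aggregated cuts and positive inertia are outside our model. The lower bounds do constrain any theorem for these schemes that permits zero inertia, as those of [7] do.

## 6. Conclusions

We studied the shrinking subgradient extragradient method with selected cuts, for monotone Lipschitz problems in $\mathbb R^d$ with a unique solution and an error bound. On $\mathcal E(d,\kappa)$ with fixed $\kappa\ge\kappa_0$, convergence requires $d$ stored cuts, and $d$ suffice. With that memory, keeping a basis has the optimal order $\log^d(1/\varepsilon)$ among safe rules. A safe rule can guarantee a uniform linear rate only with exponentially many cuts, and an explicit rule achieves this rate with exponential memory.
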